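# Logarithmic superefficiency in parameter estimation of quantum channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of $\theta$ when each use of a finite-dimensional channel applies $e^{-i\theta H}$ and then a fixed measurement, returning both the outcome and the measured system. The experimenter has a quantum memory of fixed dimension and arbitrary classical feedback. For every such channel we determine the optimal mean squared error after $N$ uses, up to a constant factor. The gain over the standard quantum limit is either a rational power of $N$, or lies between $(\ln N/\ln\ln N)^q$ and $(\ln N)^q$ for a rational $q\in[0,1]$. Without an ancilla, a qutrit with one projective measurement has optimal root mean squared error of order $1/\sqrt{N\ln N}$. Also without an ancilla, the gains $N^q$ and $(\ln N)^q$ occur for every rational $q\in(0,1]$, and so does $\ln N$ divided by the $k$-fold iterated logarithm, for every $k\ge2$.

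## I. Introduction

The first question about an estimation problem is how fast the error falls with the number $N$ of observations. Quantum channels offer two familiar answers: the standard quantum limit $1/\sqrt N$ and the Heisenberg limit $1/N$. Ji, Wang, Duan, Feng and Ying [1] called a parameter *superefficient* if it beats the first. They showed that programmable parameters do not. They also used entanglement to reach $O(\log N/N)$ for their non-unitary *projector class*, whose basic member is a qubit rotation followed by a projective measurement. They concluded that parameters are of two types, and asked for a direct description of the superefficient ones.

For unrestricted ancillas this picture has been confirmed. Building on [2], [3] and on error correction for metrology [4], Zhou and Jiang [5] proved that the optimal Fisher information grows either linearly or quadratically, and gave a linear criterion that decides which.

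Less is known when the quantum memory is bounded. Zhou [6] bounded the Fisher information by $O(N^{3/2})$ for dephasing qubit channels without ancilla or intermediate measurements, leaving feedback and higher dimensions open. Liu and Yang gave conditions for ancilla-free Heisenberg scaling [7] and optimized protocols numerically [8]. Santos and Nimmrichter [9] bound protocols with classical memory by $N$ times a one-step increment, which may be infinite. An intermediate rate appears in [10], but there the probing time, and hence the channel, changes with $N$.

In this paper we enlarge the basic example of [1] by allowing any finite dimension, Hamiltonian and POVM. For these channels, and each memory size, we find the optimal error up to a constant factor. This decides which parameters are superefficient, and shows that a superefficient one gains at least a power of $\ln N$. We then construct channels for which the two types of [1] give way to infinitely many. One of them has optimal ancilla-free error of order
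$$\sqrt{\frac{\ln\ln\ln\ln N}{N\ln N}} .$$
To our knowledge, optimal rates of this logarithmic kind have not been found before for a fixed finite-dimensional channel.

An informal calculation shows where a logarithm can come from. Take a qutrit with
$$H=|1\rangle\langle2|+|2\rangle\langle1|,\qquad \text{measurement }\{|2\rangle\langle2|,\ I-|2\rangle\langle2|\}.\tag{1}$$
Start in $|0\rangle$, and move amplitude $a_t$ to $|2\rangle$ before the $t$th use. Restart whenever level 2 is found. For small $\theta$, level 1 collects amplitude about $\theta\sum a_t$, while a run takes $\sum t\,a_t^2$ uses on average. With $a_t\propto1/t$ for $t\le T$, a run yields Fisher information of order $\ln^2T$ at a cost of order $\ln T$.

Some of our tools are borrowed. Repeated error correction comes from [4], [5]. Concentrating Fisher information by postselection is studied in [11], and steering the derivative of a state by feedback is used in [12]. The stagewise localization of $\theta$ follows [13], [1], with the repetition schedule of [14].

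The paper is organized as follows. Section II defines the model, states the main theorem and studies the one-use quantities in it. Section III proves the lower bounds on the error. Section IV gives matching protocols. Section V constructs the examples.

## II. Notations and the main theorem

We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if also $b\lesssim a$. Constants may depend on the channel family, the memory size and the parameter set. We put $[a]_+=\max\{a,0\}$, and $\ln_k$ is the $k$-fold iterated logarithm.

### A. POVM-class channels

A Hermitian $H$ and a finite POVM $\{M_j\}$ on a space of finite dimension at least two define the *POVM-class channel*
$$\mathcal E_\theta(\rho)=\sum_j\sqrt{M_j}\,e^{-i\theta H}\rho\,e^{i\theta H}\sqrt{M_j}\otimes|j\rangle\langle j| .$$
Put $h=\|H\|$. The parameter set $\Theta$ is a compact interval of positive length on which $\theta\mapsto\mathcal E_\theta$ is injective.

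A protocol with *memory $m$* holds the probe and a noiseless $m$-dimensional ancilla, so $m=1$ means no ancilla. Before, between and after the $N$ uses, it applies arbitrary instruments with finitely many outcomes to this pair. Each instrument, and the final estimate $\hat\theta$, may depend on the whole classical record. The *gain* $K(N)$ is defined by
$$\inf_{\text{protocols}}\ \sup_{\theta\in\Theta}E(\hat\theta-\theta)^2=\frac1{N\,K(N)} .$$
The standard quantum limit is $K\asymp1$, and the Heisenberg limit is $K\asymp N$. From now on we absorb the ancilla into the probe, replacing $H$ and $M_j$ by $H\otimes I_m$ and $M_j\otimes I_m$.

If $d\mathcal E_\theta/d\theta$ vanished at one point, it would vanish everywhere. So $\theta\mapsto\mathcal E_\theta$ is bi-Lipschitz on $\Theta$, and process tomography gives $K\gtrsim1$.

### B. Codes

A *code* is an ordered orthonormal pair $C=(\psi,\chi)$. Define
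$$g=|\langle\chi|H|\psi\rangle|,\quad p_j=\langle\psi|M_j|\psi\rangle,\quad \ell_j=\frac{|\langle\chi|M_j|\psi\rangle|^2}{p_j},\quad r_j=\langle\chi|M_j|\chi\rangle-\ell_j .$$
If $p_j=0$ we set $\ell_j=\langle\chi|M_j|\chi\rangle$, so that $r_j=0$. Otherwise $r_j$ is the squared length of the part of $\sqrt{M_j}\chi$ orthogonal to $\sqrt{M_j}\psi$. For $0<s<1$ put
$$D_s=1-\sum_jp_j^{\,s}r_j^{1-s},\qquad D_0=\ell=\sum_j\ell_j,\qquad \nu=D_{1/2}.$$
We think of $g$ as the signal of the code and of $D_s$ as its damage. Their trade-off is measured by
$$G_s(x)=1+\sup_C\big[\sqrt x\,g-xD_s\big]_+,\qquad \Gamma(x)=G_{1/\ln x}(x)\quad(x\ge e^2).$$

We use two standard facts.

- A function defined from polynomials by a first-order formula, for instance through suprema or limits, is semialgebraic. A positive semialgebraic function of one variable is comparable to a rational power near $0$ and near $\infty$ [15].
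- If the formula may also contain $\exp$, a real function so defined is still eventually monotone. This follows from Wilkie's theorem [16] and the monotonicity theorem [17].

Since $1\le G_{1/2}(x)\le1+h\sqrt x$, the first fact gives a rational $\beta\in[0,1/2]$ with
$$G_{1/2}(x)\asymp x^\beta\qquad(x\ge1).\tag{2}$$

**Theorem 1.** *Fix a POVM-class channel and a memory size.*

1. *If $\beta>0$, then $K(N)\asymp N^{\beta/(1-\beta)}$.*
2. *If $\beta=0$, then $K(N)\asymp\Gamma(N)$, and there is a rational $q\in[0,1]$ such that*
$$\Big(\frac{\ln N}{\ln\ln N}\Big)^q\lesssim\Gamma(N)\lesssim(\ln N)^q.\tag{3}$$

We prove (3) in this section, and the bounds on $K$ in Sections III and IV.

We first collect some elementary facts about $D_s$. Since $\sum p_j=1$ and $\sum r_j=1-\ell$,
$$D_s=(1-s)\ell+\sum_j\big(sp_j+(1-s)r_j-p_j^sr_j^{1-s}\big),\tag{4}$$
and every summand is nonnegative. In particular,
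$$2\nu=\ell+\sum_j(\sqrt{p_j}-\sqrt{r_j})^2.\tag{5}$$
The function $s\mapsto D_s$ is nonnegative and concave on $[0,1)$. Together with (4), this gives, for $0\le s\le1/2$ and $0<\epsilon\le1/2$,
$$D_s\ge\max\{\ell/2,\,2s\nu\},\qquad D_s\le\max\{2,\,s/\epsilon\}\,D_\epsilon .\tag{6}$$
Finally, $e^{-u}\ge1-u$ gives
$$D_\epsilon\le\ell+\epsilon\sum_jk_j,\qquad k_j=r_j\ln(r_j/p_j)-r_j+p_j,\tag{7}$$
where $k_j=p_j$ if $r_j=0$. For $p_j>0$ we have $k_j\le(r_j-p_j)^2/p_j$. Treating $r_j\le4p_j$ and $r_j>4p_j$ separately, we also get $k_j\lesssim(1+\ln\Lambda)(\sqrt{p_j}-\sqrt{r_j})^2$ whenever $r_j\le\Lambda p_j$ with $\Lambda\ge1$.

### C. The function $\Gamma$

**Lemma 1.** *Let $\beta=0$. For $e^2\le x\le y$,*
$$\Gamma(x)\lesssim\Gamma(y),\qquad \frac{\Gamma(y)}{\ln y}\lesssim\frac{\Gamma(x)}{\ln x}\lesssim1.\tag{8}$$
*Moreover, for each fixed $A>0$,*
$$1+\sup_C\big[\sqrt x\,g-AxD_{1/\ln x}\big]_+\asymp\Gamma(x).\tag{9}$$

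*Proof.* We have $\sqrt x\,g\le O(1)+x\nu$ for all $x>0$, so $g^2\lesssim\nu$. Then (6) gives $1\le\Gamma(x)\lesssim\ln x$. Both $\Gamma(x)$ and $\Gamma(x)/\ln x$ are eventually monotone. If the first decreases, or the second increases, that function lies between positive constants. This proves (8).

Let $T_A(x)$ be the supremum in (9). For fixed $B>0$ and large $x$, (6) shows that $D_{1/\ln(B^2x)}$ and $D_{1/\ln x}$ differ by a factor of at most 2. Hence
$$B\,T_{2B}(x)\le\Gamma(B^2x)-1\le B\,T_{B/2}(x).$$
Take $B=A/2$ and $B=2A$, and use (8). For bounded $x$, (9) is trivial. ∎

The next lemma shows that very large ratios $r_j/p_j$ can be removed cheaply.

**Lemma 2.** *For all small $\epsilon$ and every code $C$, with data $g,\ell,\nu$, there is a code $C'$ such that*
$$g(C')\ge g-O(\sqrt{\epsilon\nu}),\qquad D_\epsilon(C')\lesssim\ell+\epsilon\ln(1/\epsilon)\,\nu .$$

*Proof.* If $\nu=0$, take $C'=C$. Otherwise let $n$ be the number of outcomes, and put $\eta=\sqrt\epsilon$ and $\tau_i=\eta^i\sqrt\nu$. We modify $\psi$ in steps $i=1,2,\dots$, starting with the set $J$ of all outcomes.

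At step $i$ let $t=\max_{j\in J}\|\sqrt{M_j}\psi\|$. Stop if $J$ is empty or $t=0$. Let $\phi$ be the part of $\psi$ orthogonal to $\bigcap_{j\in J}\ker M_j$. Equivalence of norms gives $\|\phi\|\lesssim t$. If $t<\tau_i$, add $(\tau_i/t-1)\phi$ to $\psi$. This moves $\psi$ by $O(\tau_i)$ and multiplies every $\sqrt{M_j}\psi$, $j\in J$, by $\tau_i/t$. In either case, now remove from $J$ an index attaining the maximum.

At the end, normalize $\psi$ and orthonormalize $\chi$ against it. This is $C'$. Both vectors have moved by $O(\eta\sqrt\nu)$, which proves the bound on $g(C')$.

An index that is never removed has $p_j=p_j'=0$. Suppose $j$ is removed at step $i$. At that moment $\sqrt{M_j}\psi$ has its original direction and a length $L_j\ge\max\{\tau_i,\sqrt{p_j}\}$. Later steps move it by $O(\eta\tau_i)$. So it turns through an angle $\alpha_j\lesssim\eta\tau_i/L_j$, and $p_j'\asymp L_j^2$. By (5), the original $\chi$ satisfies $\|\sqrt{M_j}\chi\|\le\sqrt{p_j}+O(\sqrt\nu)$. Therefore
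$$\alpha_j\|\sqrt{M_j}\chi\|\lesssim\eta\sqrt\nu,\qquad r_j'\lesssim p_j+\nu\lesssim\epsilon^{-n}p_j' .$$

By the first bound, the parallel and orthogonal parts of $\sqrt{M_j}\chi$ change in length by $O(\eta\sqrt\nu)$. Orthonormalizing $\chi$ only multiplies the orthogonal parts by a factor between $1$ and $1+O(\epsilon\nu)$. Thus $\ell'=1-\sum r_j'\lesssim\ell+\epsilon\nu$, and $\sum(\sqrt{p'_j}-\sqrt{r'_j})^2\lesssim\nu$. Now apply (7) with $\Lambda=O(\epsilon^{-n})$. ∎

**Lemma 3.** *If $\beta=0$, then (3) holds for some rational $q\in[0,1]$. If $q=0$, there is also an $\eta\in(0,1/2)$ such that, for all codes and all $x\ge0$,*
$$\sqrt x\,g\le O(1)+x\ell+x^{1-\eta}\nu.\tag{10}$$

*Proof.* Consider the semialgebraic function
$$F(\epsilon,x)=1+\sup_C\big[\sqrt x\,g-x(\ell+\epsilon\nu)\big]_+ .$$
Since $g^2\lesssim\nu$, we have $1\le F\lesssim1/\epsilon$. Its limit as $x\to\infty$ therefore exists, and is comparable to $\epsilon^{-q}$ for a rational $q\in[0,1]$. The threshold beyond which $F$ stays within a factor 2 of this limit is semialgebraic in $\epsilon$. So there is a $k\ge3$ such that, for small $\epsilon$,
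$$F(\epsilon,x)\asymp\epsilon^{-q}\qquad\text{whenever }x\ge\epsilon^{-k}.$$
If $q=0$, the choice $\epsilon=x^{-1/k}$ gives (10) for large $x$. For bounded $x$ it is trivial.

Now put $\epsilon=1/\ln x$. Since $3D_\epsilon\ge\ell+\epsilon\nu$, (9) gives $\Gamma(x)\lesssim F(\epsilon,x)$. This is the upper bound in (3).

For the lower bound let $\epsilon'=\epsilon\ln(1/\epsilon)$. By Lemma 2, for a small fixed $A>0$,
$$\sqrt x\,g(C')-AxD_\epsilon(C')\ge\sqrt x\,g-O(\sqrt{x\epsilon\nu})-\tfrac12x(\ell+\epsilon'\nu)\ge\sqrt x\,g-x(\ell+\epsilon'\nu)-O(1).$$
By (9) and $\Gamma\ge1$, we obtain $F(\epsilon',x)\lesssim\Gamma(x)$. ∎

## III. A no-go criterion and its applications

### A. The criterion

Fix a protocol and a value of $\theta$. Refining the record cannot decrease its Fisher information $J(\theta)$. We may therefore assume that the initial state is pure and that every outcome has one Kraus operator. Each partial record then determines an unnormalized vector $v(\theta)$, and has probability $\|v\|^2$. When $v\ne0$, write
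$$\psi=v/\|v\|,\qquad \dot v=zv+\|v\|\sqrt x\,\chi,$$
where $\chi\perp\psi$ is a unit vector, arbitrary if $x=0$. The score of the record is $2\operatorname{Re}z$. We call $x$ the *stored information*.

Let $y_t$ be the stored information just after the $t$th rotation, and let $C_t=(\psi,\chi)$ be the code at that moment. Let $x_t$ be the stored information just after the $t$th measurement. Put
$$W=\sum_{t\le N}E\big[\sqrt{y_t}\,g(C_t)\big].$$

**Lemma 4.** *We have $J(\theta)\le8W$ and $Ey_t\le h^2t^2$. For $0\le s\le1/2$ and $n\le N$,*
$$Ex_n^{1-s}+\sum_{t\le n}E\big[y_t^{1-s}D_s(C_t)\big]\le2\sum_{t\le n}E\big[y_t^{1/2-s}g(C_t)\big].\tag{11}$$

*Proof.* A rotation leaves $\operatorname{Re}z$ unchanged. It transports $\sqrt x\chi$ unitarily and adds $-i(H-\langle H\rangle)\psi$, where $\psi$ is the new state. Taking the inner product with the new $\chi$ gives $\sqrt y\le\sqrt x+g$. By convexity of $u\mapsto u^{2-2s}$,
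$$y^{1-s}-x^{1-s}\le2y^{1/2-s}g .$$

An instrument with Kraus operators $L_i$ gives outcome $i$ with probability $P_i=\|L_i\psi\|^2$. If $P_i>0$, the new values satisfy
$$P_i(z_i-z)=\sqrt x\,\langle L_i\psi|L_i\chi\rangle,\qquad P_i\big(|z_i-z|^2+x_i\big)=x\|L_i\chi\|^2 .$$
The first expression sums to zero, and the second to at most $x$. So an instrument increases neither $E[(\operatorname{Re}z)^2+x]$ nor, by Jensen's inequality, $Ex^{1-s}$.

For the measurement inside the channel, the new stored information is $yr_j/p_j$ with probability $p_j$. Its $(1-s)$th moment is exactly $y^{1-s}(1-D_s)$.

Summing these increments from $x=z=0$ proves (11) and $J\le8W$. The bound on $Ey_t$ follows from $\sqrt y\le\sqrt x+h$ and Minkowski's inequality. ∎

### B. Upper bounds on the gain

Fix a smooth prior vanishing at the ends of $\Theta$, with finite Fisher information. The van Trees inequality [18] bounds the average mean squared error of any estimator below by $1/(\sup_\theta J+O(1))$. It therefore suffices to bound $W/N$ by the gain claimed in Theorem 1, uniformly in $\theta$ and the protocol. We drop the index $t$ inside sums.

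*Case $\beta>0$.* By (2) and $D_\beta\ge2\beta\nu$,
$$3y^{1/2-\beta}g\le O(1)+y^{1-\beta}D_\beta .$$
Substitution in (11), with $s=\beta$, gives $\sum E[y^{1-\beta}\nu]\lesssim N$ and $Ex_n^{1-\beta}\lesssim N$. Hence also $Ey_n^{1-\beta}\lesssim N$.

Let $L=N^{\beta/(1-\beta)}$. For $y\ge1$, applying (2) at $x=L^2y^{1-2\beta}$ yields
$$\sqrt y\,g\lesssim L^{2\beta-1}y^{2\beta(1-\beta)}+Ly^{1-\beta}\nu .$$
By Jensen's inequality, $Ey^{2\beta(1-\beta)}\lesssim N^{2\beta}=L^{2-2\beta}$. Terms with $y<1$ contribute at most $hN$. Thus $W\lesssim NL$.

*Case $\beta=0$, $q=0$.* Apply (10) at $x=a^2y$:
$$\sqrt y\,g\le O(1/a)+ay\ell+a^{1-2\eta}y^{1-\eta}\nu .$$
Inequality (11), at $s=0$ and $s=\eta$, gives $\sum E[y\ell]\le2W$ and $\sum E[y^{1-\eta}\nu]\le(W+hN)/\eta$. For a small fixed $a$ we obtain $W\le O(N)+W/2$.

*Case $\beta=0$, $q>0$.* Put $\kappa=q/2$ and $\epsilon=1/\ln y$. Let $E'$ denote expectation restricted to the event $y\ge e^2$. On this event, (6) gives
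$$\int_0^{1/2}y^{-s}s^{\kappa-1}ds\lesssim\epsilon^\kappa,\qquad \int_{\epsilon/2}^{\epsilon}y^{-s}D_s\,s^{\kappa-1}ds\gtrsim\epsilon^\kappa D_\epsilon .$$
Integrate (11) against $s^{\kappa-1}ds$ over $(0,1/2)$. With $U=\sum E'[\epsilon^\kappa\sqrt y\,g]$, we find a constant $A$ such that
$$\sum E'[\epsilon^\kappa yD_\epsilon]\le AU+O(N).$$
By (9), $\sqrt y\,g\le yD_\epsilon/(2A)+O(\Gamma(y))$. Consequently
$$U\lesssim N+\sum E'[\epsilon^\kappa\Gamma(y)] .$$

The function $\Gamma(y)/(\ln y)^\kappa$ tends to infinity by (3), so it is eventually increasing. Using this for $y\le N$, and (8) for $y>N$, we get
$$\epsilon^\kappa\Gamma(y)\lesssim\frac{\Gamma(N)}{(\ln N)^\kappa}\Big(1+\frac{\ln y}{\ln N}\Big).$$
Since $Ey\le h^2N^2$, we have $E'\ln y\lesssim\ln N$. Hence $U\lesssim N\Gamma(N)/(\ln N)^\kappa$.

The terms of $W$ with $e^2\le y\le N^4$ thus sum to $O(N\Gamma(N))$. The other terms sum to $O(N)$, because $E[\sqrt y\,;\,y>N^4]\le Ey/N^2\le h^2$. This proves all the upper bounds on $K$ in Theorem 1.

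### C. Qubit channels

For a qubit without ancilla, $\nu=1-\sum_j\sqrt{\det M_j}$ for every code. This is positive unless all $M_j$ are multiples of $I$. When it is positive, $\beta=0$ and $\Gamma(x)=1$ for large $x$, so $K\asymp1$.

A projector-class channel of [1] with constant, nonzero dephasing arises from such a channel, up to a fixed output unitary, by forgetting the outcome of a sharp or unsharp $Z$ measurement. Without an ancilla its Fisher information is therefore $O(N)$, even with feedback. For these channels this improves the bound $O(N^{3/2})$ of [6].

## IV. Fast estimation with bounded memory

### A. From tests to estimators

By applying $e^{i\theta_0H}$ before each use, we may replace $\theta$ with $\delta=\theta-\theta_0$ for any known $\theta_0$. A *test at scale $\Delta$* is a protocol that clicks with probability at most $0.001$ if $|\delta|\le\Delta/100$, and at least $0.003$ if $\Delta/4\le|\delta|\le\Delta$.

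**Lemma 5.** *Suppose that for all small $\Delta$ there is a test with $O(Q(\Delta))$ uses, where $Q\ge1$ and $\Delta'Q(\Delta')\lesssim\Delta Q(\Delta)$ for $\Delta\le\Delta'$. Then $O(Q(\Delta))$ uses give mean squared error $O(\Delta^2)$ throughout $\Theta$.*

*Proof.* Fix a small $\Delta_0$, put $\Delta_i=2^{-i}\Delta_0$, and choose $n$ with $\Delta/2<\Delta_n\le\Delta$. Tomography with $O(n)$ uses finds an interval of length $\Delta_0$ that contains $\theta$, except with probability $8^{-n}$.

At stage $i<n$ we have an interval of length at most $\Delta_i$. Cover it by a grid of spacing at most $\Delta_i/100$. At each of the $O(1)$ grid points, run the test at scale $\Delta_i$ a number of times proportional to $n-i$. Select a point with click frequency below $0.002$, or any point if there is none. Keep the part of the interval within $\Delta_i/4$ of that point.

By Hoeffding's inequality, the stage loses $\theta$ with probability at most $8^{-(n-i)}$. The intervals are nested, so any point of the last one has mean squared error
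$$O\Big(\Delta_n^2+8^{-n}+\sum_{i<n}8^{-(n-i)}\Delta_i^2\Big)=O(\Delta^2).$$
The cost is $O\big(n+\sum_i(n-i)2^{-(n-i)}Q(\Delta)\big)=O(Q(\Delta))$. ∎

Tomography already settles the case $\beta=q=0$. To finish the proof of Theorem 1, we need tests with $Q(\Delta)=\Delta^{-2(1-\beta)}$ if $\beta>0$, and with $Q(\Delta)=\Delta^{-2}/\Gamma(1/\Delta)$ if $\beta=0<q$. Both functions meet the condition of Lemma 5, the second by (8).

### B. Polynomial gains: repeating one code

Regard a code as an isometry $C$ from $\mathbb C^2$ into the probe. Write $\sqrt{M_j}C=V_jR_j$, with $V_j$ an isometry and $R_j\ge0$. Encode with $C$, use the channel, and decode outcome $j$ with $V_j^\dagger$. Outside the range of $V_j$, prepare a fixed state. Finally forget $j$. The resulting qubit channel is
$$\Lambda_\delta(\rho)=\sum_j(R_j-i\delta B_j)\rho(R_j-i\delta B_j)^\dagger+O(\delta^2),\qquad B_j=V_j^\dagger\sqrt{M_j}HC .$$

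Write $R_j=a_jI+E_j$ with $E_j$ traceless. Since $\det R_j=\sqrt{p_jr_j}$ and $\sum R_j^2=I$, we have $\sum\|E_j\|^2=\nu/2$ and $\sum a_jE_j=0$. Also
$$\sum a_jB_j=\sum R_jB_j+O(\sqrt\nu)=C^\dagger HC+O(\sqrt\nu).$$
So $\Lambda_\delta$ is within $O(\nu+\delta^2)$, in diamond norm, of the rotation $e^{-i\delta C^\dagger HC}$. The spectral gap $\omega$ of $C^\dagger HC$ satisfies $2g\le\omega\le2h$.

Fix a large $A$ and put $x=A^2/\Delta^2$. For small $\Delta$, (2) provides a code with $g\gtrsim x^{\beta-1/2}$ and $\nu\le g\Delta/A$. Prepare an equal superposition of the eigenvectors of $C^\dagger HC$. Apply $\Lambda_\delta$ a total of $t=\lfloor1/(\omega\Delta)\rfloor$ times, and click if the result is found orthogonal to the initial state. For $|\delta|\le\Delta$ the click probability is
$$\sin^2(t\omega\delta/2)+O(1/A+\Delta/g).$$
As $\Delta\to0$, we have $t\omega\Delta\to1$ and $\Delta/g=O(\Delta^{2\beta})\to0$. This is therefore a test, and its cost is $t\lesssim\Delta^{-2(1-\beta)}$.

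### C. Logarithmic gains: changing the code by feedback

Let $\beta=0<q$, so that $\Gamma\to\infty$. The controller can compute from its record the state, the derivative and the stored information $x$ at $\delta=0$. It will choose each code according to $x$.

**Lemma 6.** *For large $T$, there is a protocol with $T$ uses whose final stored information at $\delta=0$ has mean $X\gtrsim T\,\Gamma(T)$.*

*Proof.* Let $f(x)=\int_0^{1/2}x^{1-s}ds$. For large $x$ we have $f(x)\le x/\ln x$ and $f'(x)\asymp1/\ln x$. Fix a large constant $A$, and then a large constant $x_*$.

Suppose $x\ge x_*$, and put $\epsilon=1/\ln x$. By (9) there is a code with
$$\sqrt x\,g-AxD_\epsilon\gtrsim\Gamma(x).$$
Let $u=-i(H-\langle H\rangle)\psi$, and choose the phase of $\chi$ so that $\langle\chi|u\rangle=g$. Define $\sqrt y=g+\sqrt{x+g^2-\|u\|^2}$. Then $\sqrt y\chi-u$ is orthogonal to $\psi$ and has squared length $x$. So a unitary takes the current state to $\psi$, and the orthogonal part of its derivative to $\sqrt y\chi-u$. Apply this unitary and use the channel.

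After the rotation, the orthogonal part is exactly $\sqrt y\chi$. If $x_*$ is large, then $x/2\le y\le2x$ and $\sqrt x\,g\ge2h^2$. Hence
$$y-x=2\sqrt y\,g-\|u\|^2\ge\tfrac12\sqrt x\,g .$$
By (6), $\int_0^{1/2}x^{-s}D_s\,ds\le3\epsilon D_\epsilon$. The stored information $x'$ after the measurement therefore satisfies
$$Ef(x')=f(y)-\int_0^{1/2}y^{1-s}D_s\,ds\ge f(x)+\epsilon\big(c\sqrt x\,g-6xD_\epsilon\big)$$
for an absolute constant $c>0$. With $A\ge6/c$, the expected increase of $f$ is $\gtrsim\Gamma(x)/\ln x$.

Suppose instead that $x<x_*$. We restart. There is a fresh input for which one use gives positive stored information with positive probability. Indeed, otherwise $\sqrt{M_j}H\psi$ would be parallel to $\sqrt{M_j}\psi$ whenever $p_j>0$. Every code would then satisfy
$$g\le\sum_j\sqrt{\ell_j}\,\|\sqrt{M_j}H\psi\|\le h\sqrt\ell,$$
and $\Gamma$ would be bounded.

Use that input, and let $\psi$ be the resulting state. Apply the filter with Kraus operators $I-(1-a)|\psi\rangle\langle\psi|$ and $\sqrt{1-a^2}\,|\psi\rangle\langle\psi|$. With probability $a^2$ it multiplies the stored information by $a^{-2}$. For a small fixed $a$, the restart thus reaches at least $2x_*$ with a fixed positive probability.

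In both cases $[f(x)-f(x_*)]_+$ increases in expectation. By (8), the increase is $\gtrsim\Gamma(T)/\ln T$ whenever $x\le T^3$. By Lemma 4, this event has probability at least $1-h^2/T$ at each step. So the final $x$ satisfies $Ef(x)\gtrsim T\Gamma(T)/\ln T$. The claim follows from $f(x)\le\sqrt T+2x/\ln T$. ∎

Take $T=\lfloor\Delta^{-1/2}\rfloor$ and run this protocol. At the end, click if the probe is found orthogonal to the state predicted for $\delta=0$. On records that are impossible at $\delta=0$, stop without clicking.

The vector $b(\delta)$ of all clicking amplitudes satisfies $b(0)=0$, $\|b'(0)\|^2=X$ and $\|b''\|\le h^2T^2$. Since $X\to\infty$, the click probability is $\delta^2X(1+o(1))$, uniformly for $|\delta|\le\Delta$.

Repeat the run $\lfloor1/(\Delta^2X)\rfloor$ times, and click if any run does. The number of runs tends to infinity, because $X\le h^2/\Delta$. The overall click probability is $1-e^{-\delta^2/\Delta^2}+o(1)$, so this is a test. By (8), its cost is at most
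$$\frac{T}{\Delta^2X}\lesssim\frac{\Delta^{-2}}{\Gamma(1/\Delta)} .$$
Taking $\Delta$ to be a large multiple of $(N\Gamma(N))^{-1/2}$ in Lemma 5 completes the proof of Theorem 1. ∎

## V. Channels with prescribed efficiency

**Theorem 2.** *Let $m=1$, and let $\Theta$ be a sufficiently short interval. The qutrit channel (1) has $K(N)\asymp\ln N$. For every rational $q\in(0,1]$ and every integer $k\ge2$, there are POVM-class channels with*
$$K(N)\asymp N^q,\qquad K(N)\asymp(\ln N)^q,\qquad K(N)\asymp\frac{\ln N}{\ln_kN},$$
*respectively.*

We compute $\beta$ and $\Gamma$ for each example. The tests of Section IV do not use injectivity, and they show that each family is nonconstant. Each is therefore injective on a short interval, and Theorem 1 applies. Throughout, $\epsilon=1/\ln x$ and $\psi_w=\langle w|\psi\rangle$.

### A. The qutrit

An effect proportional to $|w\rangle\langle w|$ has $r_j=0$. By (5), its presence forces
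$$|\chi_w|^2\lesssim\ell,\qquad|\psi_w|^2\lesssim\nu.\tag{12}$$
For (1), this gives $g\le|\psi_2|+|\chi_2|\lesssim\sqrt\nu$. So $\beta=0$ and $\Gamma(x)\lesssim\ln x$.

For $\mu\le1/2$, the code $\psi=\sqrt{1-\mu}\,|0\rangle+\sqrt\mu\,|2\rangle$, $\chi=|1\rangle$ has $g=\sqrt\mu$ and $D_\epsilon=1-(1-\mu)^\epsilon\le2\epsilon\mu$. Taking $\sqrt{x\mu}=1/(4\epsilon)$ gives $\Gamma(x)\ge(\ln x)/8$ for large $x$. By Section III-C, a qubit cannot have this gain.

### B. Powers of $N$ and of $\ln N$

The remaining POVMs are built from a projective measurement $\{P_j\}$ and a finite list of *monitored operators*. Let $T_1,\dots,T_d$ be the operators $S+S^\dagger$ and $i(S-S^\dagger)$ for $S$ in the list, scaled to have norm at most $1/2$. The effects are
$$P_j/2\qquad\text{and}\qquad(I\pm T_i)/(4d).$$
For every code and every monitored $S$, the definition of $\ell$ gives
$$|\langle\chi|S|\psi\rangle|+|\langle\psi|S|\chi\rangle|\lesssim\sqrt\ell.\tag{13}$$
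Conversely, suppose these elements are $O(\alpha)$ and the differences $\langle\psi|S|\psi\rangle-\langle\chi|S|\chi\rangle$ are $O(\alpha')$. The effects $(I\pm T_i)/(4d)$ have $p_j\asymp1$. They therefore contribute $O(\alpha^2)$ to $\ell$, and $O(\alpha^2+\alpha'^2)$ to $\sum k_j$ in (7).

Write $q=1-a/b$ with integers $0\le a<b$. Take the orthonormal basis $|0\rangle,|v_0\rangle,|v_1\rangle,|u_0\rangle,\dots,|u_{b-1}\rangle$, and put $|u_b\rangle=0$. Let
$$H=|v_0\rangle\langle u_a|+|u_a\rangle\langle v_0|,$$
and monitor $|v_0\rangle\langle u_{j+1}|-|v_1\rangle\langle u_j|$ for $0\le j<b$.

**Lemma 7.** *Let $\alpha_0,\alpha_1,\xi_0,\dots,\xi_b$ have modulus at most 1, with $\xi_b=0$. If $|\alpha_0\xi_{j+1}-\alpha_1\xi_j|\le\zeta$ for all $j<b$, then*
$$|\alpha_0\xi_a|\lesssim\zeta+\zeta^{1-q}|\xi_0|^q .$$

*Proof.* If $|\alpha_1|\ge|\alpha_0|$, then $|\alpha_0\xi_j|\le|\alpha_0\xi_{j+1}|+\zeta$, and we descend from $j=b$. Otherwise put $t=\alpha_1/\alpha_0$. Then $\alpha_0\xi_j=t^j\alpha_0\xi_0+O(\zeta)$, and $j=b$ gives $|t^b\alpha_0\xi_0|\lesssim\zeta$. It remains to note that $|t^a\alpha_0\xi_0|=|t^b\alpha_0\xi_0|^{1-q}|\alpha_0\xi_0|^q$. ∎

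Applying the lemma and (13) to both terms of $\langle\chi|H|\psi\rangle$, we get
$$g\lesssim\sqrt\ell+\ell^{(1-q)/2}\big(|\psi_{u_0}|+|\chi_{u_0}|\big)^q.\tag{14}$$
To show that this is tight, we use the codes
$$\psi\propto|0\rangle+\sqrt\mu\sum_{j<b}t^j|u_j\rangle,\qquad\chi\propto|v_0\rangle+t|v_1\rangle,\qquad0<\mu,t\le1.\tag{15}$$
They have $g\asymp\sqrt\mu\,t^a$. All matrix elements of the monitored operators in the pair $(\psi,\chi)$ vanish, except for one off-diagonal element of order $\sqrt\mu\,t^b$.

First choose the trivial projective measurement $\{I\}$. Then (14) gives $g\lesssim\nu^{(1-q)/2}$. The codes (15) with $\mu=1$ have $\nu\lesssim t^{2b}$ and $g\asymp t^{b(1-q)}$. Optimizing gives $G_{1/2}(x)\asymp x^{q/(1+q)}$, and hence $K\asymp N^q$.

Next choose $\{|u_0\rangle\langle u_0|,\ I-|u_0\rangle\langle u_0|\}$. Now (12) and (14) give
$$g^2\lesssim\ell+\ell^{1-q}\nu^q\lesssim\epsilon^{-q}(\ell+\epsilon\nu).$$
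So $\beta=0$ and $\Gamma(x)\lesssim\epsilon^{-q}$. In (15) take $t^{2b}=\epsilon$. Then $g^2\asymp\mu\epsilon^{1-q}$, and (7) gives $D_\epsilon\lesssim\epsilon\mu$. Choosing $x\mu$ to be a small multiple of $\epsilon^{-1-q}$ shows that $\Gamma(x)\gtrsim\epsilon^{-q}$. Thus $K\asymp(\ln N)^q$.

### C. Iterated logarithms

Put $n=k-1$. Take the basis consisting of $|0\rangle,|1\rangle$ and $|u_j\rangle,|v_j\rangle,|w_j\rangle$ for $1\le j\le n$, and put $|u_0\rangle=0$. The projective measurement consists of
$$|0\rangle\langle0|+|1\rangle\langle1|,\qquad P_j=|u_j\rangle\langle u_j|+|v_j\rangle\langle v_j|,\qquad|w_j\rangle\langle w_j| .$$
Let $H=|0\rangle\langle u_n|+|u_n\rangle\langle0|$. For each $j$, monitor $|u_j\rangle\langle u_j|$, $|v_j\rangle\langle v_j|$ and
$$|0\rangle\langle u_j|-|w_j\rangle\langle1|,\quad|1\rangle\langle u_j|,\quad|0\rangle\langle v_j|,\quad|1\rangle\langle v_j|-|u_{j-1}\rangle\langle0|.\tag{16}$$
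Below, $p_j$ and $r_j$ refer to the effect $P_j/2$, and $r_0=0$. Define $\lambda_0=1/\epsilon$ and $\lambda_j=\ln\lambda_{j-1}$. Then $\lambda_n=\ln_kx$, and we must show that $\beta=0$ and $\Gamma(x)\asymp1/(\epsilon\lambda_n)$.

*Upper bound.* Codes with $\nu$ above a fixed positive constant do not contribute to $G_{1/2}(x)$ or $\Gamma(x)$ for large $x$. So assume that $\nu$ is small.

If $|w\rangle\langle w|$ is monitored, (5) and (13) show that both $|\psi_w\chi_w|$ and $|\psi_w|^2-|\chi_w|^2$ are $O(\sqrt\nu)$. Hence $|\chi_w|^2\lesssim\sqrt\nu$. Together with (12), this gives $|\chi_0|^2+|\chi_1|^2\ge1/2$.

Apply (13) to the first two operators in (16), and use $|\chi_{w_j}|\lesssim\sqrt\ell$. This gives $|\psi_{u_j}|\lesssim\sqrt\ell$. The last two operators give $|\psi_{v_j}|\lesssim\sqrt\ell+|\chi_{u_{j-1}}|$. Since $|\chi_{u_j}|^2\lesssim r_j+\ell$, we conclude that
$$p_j\lesssim\ell+r_{j-1},\qquad g^2\lesssim\ell+r_n.\tag{17}$$

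We claim that $r_j\lesssim D_\epsilon/(\epsilon\lambda_j)$ for small $\epsilon$, and argue by induction from $r_0=0$. By (17) and $\ell\le2D_\epsilon$, the induction hypothesis gives $p_j\lesssim D_\epsilon/(\epsilon\lambda_{j-1})$. If $r_j\le\sqrt{\lambda_{j-1}}\,p_j$, the claim follows from $\sqrt{\lambda_{j-1}}\ge\lambda_j$. Otherwise the summand of (4) belonging to $P_j/2$ is at least
$$r_j\big(1-\epsilon-e^{-\epsilon\lambda_j/2}\big)\gtrsim r_j\epsilon\lambda_j,$$
and the claim follows again.

Therefore $g^2\lesssim D_\epsilon/(\epsilon\lambda_n)$. At one fixed small $\epsilon$, this and (6) give $g^2\lesssim\nu$, so $\beta=0$. At $\epsilon=1/\ln x$ it gives $\Gamma(x)\lesssim1/(\epsilon\lambda_n)$.

*Lower bound.* For small $\mu$, put $z_j=\sqrt{\mu/\lambda_j}$ for $0\le j\le n$, and take
$$\psi\propto|0\rangle+\sum_{j=1}^n\big(z_{j-1}|v_j\rangle+z_j|w_j\rangle\big),\qquad\chi\propto|1\rangle+\sum_{j=1}^nz_j|u_j\rangle .$$
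Among the projectors and the monitored operators, only $|1\rangle\langle v_1|$ has a nonzero off-diagonal element. Hence $\ell\lesssim z_0^2=\epsilon\mu$.

The effect $P_j/2$ has $p_j\asymp\mu/\lambda_{j-1}$ and $r_j\asymp\mu/\lambda_j$. Its term in (7) is therefore
$$k_j\le p_j+r_j\big(\lambda_j+O(1)\big)\lesssim\mu .$$
The other projectors also contribute $O(\mu)$. So do the monitored operators, whose diagonal elements are $O(\sqrt\mu)$. Thus $D_\epsilon\lesssim\epsilon\mu$, while $g^2\asymp\mu/\lambda_n$.

Choosing $x\mu$ to be a small multiple of $1/(\epsilon^2\lambda_n)$ gives $\Gamma(x)\gtrsim1/(\epsilon\lambda_n)$. This completes the proof of Theorem 2. ∎

## VI. Conclusions

We have determined, up to a constant factor, how well a rotation followed by a recorded measurement can be estimated with a fixed quantum memory. Besides the two classical possibilities of channel estimation, there are rational powers of $N$, rational powers of $\ln N$, and corrections by iterated logarithms of every depth. There are also two gaps. An unbounded gain is at least a power of $\ln N$, and a gain that is not $O(\ln N)$ is a power of $N$.

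If some outcomes are hidden from the experimenter, our upper bounds on the gain still hold. The feedback protocol, however, relies on knowing a pure conditional state. It remains open whether unrecorded noise allows still slower superefficiency, such as a gain of order $\ln\ln N$.
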